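# The Cost of Width in Private Deep Learning: A Tight Fourth-Root Law for Adaptive and Preconditioned Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training adds Gaussian noise to every coordinate of the gradient, and it has remained unclear whether this makes large networks worse learners. In the random features model, width is known to be harmless. We show that width can be harmful when hidden layers are trained, and we determine the exponent of its cost. Our setting covers ReLU networks of any fixed depth, optimizers such as momentum SGD and Adam, arbitrary processing of per-example gradients, and any number of iterations. With $n$ samples and Gaussian privacy parameter $\mu$, a network of width $m\ge\tilde\Omega(n^4\mu^4)$ is essentially no better than a fixed linear space of dimension $\tilde O(n^2\mu^2)$. In particular, it cannot learn a single neuron from polynomially many samples, although narrow private networks and wide non-private networks can. We also prove matching upper bounds. Up to logarithms and powers of the input dimension, the optimal sample complexity in this class of methods is $m^{1/4}/\mu$ at every fixed depth.

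## 1 Introduction

Neural networks are usually trained with differential privacy (DP) by clipping per-example gradients, adding Gaussian noise to their sum, and passing the result to an optimizer (Song et al., 2013; Abadi et al., 2016). The norm of the noise grows with the number of parameters, while the norm of the clipped signal does not. This suggests that private training should favor small models.

The evidence is mixed. Tramèr and Boneh (2021) found that private networks can lose to linear models on fixed features, whereas De et al. (2022) obtained gains from scale after careful tuning. Li et al. (2022) asked when private learning is unaffected by model size. Bombari and Mondelli (2025) asked whether larger models are really at a disadvantage, and proved that they are not in the random features model. That model has no trained hidden layer, so the following question remains:

> *On a fixed learning task, can width alone make private training fail, however the method is tuned? If so, how many samples does width $m$ cost?*

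This paper answers both parts. A convincing lower bound must allow for the many ways of improving private training, including adaptive optimizers, preconditioning, sparsification and width-dependent parameterizations. We therefore use an argument that does not follow the training dynamics. Our contributions are as follows.

- We prove that wide, privately trained ReLU networks obey the approximation limits of a fixed linear space. The result covers DP-SGD and DP-Adam with any gradient preprocessing, and does not depend on the number of iterations.
- For a single-neuron target, we deduce a constant test error when the sample size is polynomial in the input dimension and the width is a larger polynomial. On the same task, a narrow private network and a non-private network of any larger width have vanishing error.
- We show that the threshold $n\mu\approx m^{1/4}$ is tight at every fixed depth. For two-layer networks, it is attained by top-$k$ sparsification before clipping, even though the noise remains dense.

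**Notations.** We write $\sigma(z)=\max\{z,0\}$. For functions on the sphere $\mathbb S^{d-1}$, $\|\cdot\|$ and $\operatorname{dist}$ refer to $L^2$ of the uniform measure. For vectors, $\|\cdot\|$ is the Euclidean norm. The constants $C,c>0$ may change between lines, and depend only on the depth $L$ and the parameter $B$ of Definition 3. A tilde on $O$, $\Omega$ or $\Theta$ hides logarithmic factors.

## 2 Related Work

**Model size in private learning.** Bassily et al. (2014) proved dimension-dependent lower bounds for constrained convex problems, and Shen et al. (2021) studied a linear classifier with growing input dimension. In both works the task grows with the model. Dimension-independent upper bounds are known for generalized linear models (Song et al., 2021), certain convex losses (Li et al., 2022), and random features (Bombari and Mondelli, 2025). Wang et al. (2026) identified the widths needed for their utility bound for a projected variant of DP-GD on Kolmogorov–Arnold networks. Zhang et al. (2021) exploited gradient sparsity in wide models. To our knowledge, no published result lower bounds the test error in terms of width, on a fixed task and uniformly over tunings.

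**Wide networks and linear methods.** Without privacy, suitable scalings preserve feature learning at infinite width (Yang and Hu, 2021). Linear methods cannot efficiently learn a single neuron (Yehudai and Shamir, 2019; Ghorbani et al., 2021; Kamath et al., 2020), and our Lemma 3 is a version of the dimension argument from this literature. Comparing noisy training with a run on pure noise is an idea used by Abbe and Sandon (2020).

**Random networks.** Gaussian limits hold for non-Gaussian weights (Hanin, 2023), and large deviations have been studied for Gaussian weights (Macci et al., 2024; Papagiannouli et al., 2026). Rubin et al. (2025) relate Bayesian sample complexity to the prior probability of aligning with a target, which they estimate by scaling arguments. We prove a finite-width bound on such a probability for general sub-Gaussian weights, using the conditioning method of Marton (1996).

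## 3 Problem Setting

Our general lower bound holds for every dataset and target. The separations use the following task.

**Definition 1.** For a unit vector $u\in\mathbb R^d$, the *single-neuron task* consists of $n$ independent samples $(x_i,y_i)$. Here $x_i$ is uniform on $\mathbb S^{d-1}$, and $y_i=f_u(x_i)$ with $f_u(x)=\sqrt{2d}\,\sigma(\langle u,x\rangle)$. Note that $\|f_u\|=1$.

**Deep ReLU networks.** A network with $L\ge1$ hidden layers of width $m\ge 2$ has parameters $\theta=(W_1,\dots,W_L,a)$ and computes
$$h_0(x)=x,\qquad h_l(x)=\sqrt{2/m}\;\sigma(W_lh_{l-1}(x)),\qquad f_\theta(x)=\langle a,h_L(x)\rangle .$$
Its test error on a target $f^*$ is
$$\mathcal R(\theta;f^*)=\inf_{s\in\mathbb R}\|sf_\theta-f^*\|^2 .$$
This quantity is unchanged when a layer is multiplied by a positive number. Our lower bounds therefore cover the standard, neural tangent and maximal update parameterizations. In the upper bounds, $s$ is chosen without using the data.

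**Training algorithm.** We consider the following class.

**Definition 2.** A *noisy gradient method* starts from a data-independent $\theta_0$. At step $t\le T$, each sample joins the batch $I_t$ independently with probability $q\ge1/n$, and the method releases
$$g_t=\sum_{i\in I_t}v_{t,i}+\sigma_bz_t,\qquad \|v_{t,i}\|\le1,\qquad z_t\sim\mathcal N(0,I).$$
The vectors $v_{t,i}$ are arbitrary functions of the data, the past and independent randomness. An *optimizer* outputs $\theta$ as a fixed function of $(\theta_0,g_1,\dots,g_T)$. The *privacy parameter* is $\mu=q\sqrt T/\sigma_b$.

The freedom in $v_{t,i}$ covers every loss and clipping rule, as well as any augmentation, preconditioning or sparsification applied before the noise.

The calibration of Abadi et al. (2016) for $(\varepsilon,\delta)$-DP sets $\mu=O(\varepsilon/\sqrt{\log(1/\delta)})$. For $q=1$, the method is $\mu$-Gaussian DP under addition or removal of a sample (Dong et al., 2022). Lemma 5 shows that no sharper accounting of the released gradients can permit $\mu\gg\sqrt{1+\varepsilon}$.

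Some assumption on the optimizer is necessary, since it could discard all but a few neurons. Ours concerns only its behavior on pure noise.

**Definition 3.** A random variable $\xi$ is *$B$-regular* if it is symmetric, has variance one, and satisfies $\mathbb Ee^{t\xi}\le e^{B^2t^2/2}$ for all $t$. The *null law* $Q$ of an optimizer is the law of $\theta$ when all $v_{t,i}=0$. The optimizer is *$B$-regular* if, under $Q$ and after a positive rescaling of each layer, the weights are independent, $B$-regular, and identically distributed within each layer.

**Lemma 1.** *Initialize each layer with i.i.d. centered Gaussian or uniform entries of any scale, including zero. Allow each layer its own deterministic nonnegative learning rates, decoupled weight decay factors in $[0,1]$, and iterate averaging. Assume that no layer of the output is identically zero. Then SGD with or without momentum, signSGD, and Adam with $\beta_1^2<\beta_2<1$ are $B$-regular, where $B$ depends only on $\beta_1,\beta_2$.*

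## 4 Main Results

We first give the lower bounds, and then show that their dependence on the width is optimal.

### 4.1 Failure of Wide Private Networks

**Condition 1.** For a sufficiently large $C_0=C_0(L,B)$, set
$$N=\big\lceil C_0(1+n^2\mu^2)\log^2(2+n\mu)\big\rceil .$$
We require that:

1. The optimizer is $B$-regular.
2. The dimension satisfies $d\ge C_0\log N$.
3. The width satisfies $\sqrt m/\log m\ge\max\{N,d\}$.

The second item excludes exponentially large samples. For $n\mu\ge\sqrt d$, the third says that $m\ge\tilde\Omega(n^4\mu^4)$.

**Theorem 1.** *Under Condition 1, there is a subspace $V\subset L^2$ of dimension at most $N$, determined by $N$ and the null law, with the following property. For every dataset, every choice of the $v_{t,i}$, and every $f^*\in L^2$, with probability at least $0.99$,*
$$\mathcal R(\theta;f^*)\ge0.9\operatorname{dist}(f^*,V)^2 .$$

The theorem holds even if the preprocessing knows $f^*$. In particular, a preconditioner computed from public data cannot circumvent it.

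**Theorem 2.** *Under Condition 1, there is a unit vector $u$ such that, on the single-neuron task, with probability at least $0.99$,*
$$\mathcal R(\theta;f_u)\ge c\,(\log N)^{-3/2}.$$
*If $n\mu\le d^{\,b}$ for a fixed $b\ge1$ and $d$ is sufficiently large, the bound improves to the constant $c\,b^{-3/2}$.*

**Overview of proof technique.** We compare the trained network with one produced by noise alone.

**Lemma 2.** *For every dataset, the law $P$ of the output satisfies $\mathrm{KL}(P\|Q)\le n^2\mu^2$.*

It thus suffices to show that a network drawn from $Q$ succeeds with probability much smaller than $e^{-n^2\mu^2}$. We first show that a random neuron has substantial mass outside every small subspace.

**Lemma 3.** *There is $C_1=C_1(B)$ such that the following holds. Let $w\in\mathbb R^d$ have i.i.d. $B$-regular entries, and let $s_w(x)=\sqrt2\sigma(\langle w,x\rangle)$. Suppose that the integers $N,p\ge2$ satisfy $d\ge C_1\log N$ and $(C_1p/d)^p\le1/(8N)$. Then every subspace $V$ of dimension at most $N$ satisfies $\mathbb E\operatorname{dist}(s_w,V)^2\ge cp^{-3/2}$.*

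From now on, the layers are normalized as in Definition 3. Let $K_l(x,x')=\langle h_l(x),h_l(x')\rangle$. For a kernel $K$, let
$$\Psi(K)(x,x')=2\,\mathbb E\,\sigma(G(x))\sigma(G(x')),$$
where $G$ is a centered Gaussian process with covariance $K$. Define $\bar K_1=\mathbb E_QK_1$ and $\bar K_{l+1}=\Psi(\bar K_l)$. We identify kernels with their integral operators.

We take $V$ to be the span of the top $N$ eigenfunctions of $\bar K_L$. Let $\Pi$ be the projection onto $V^\perp$, and define $A:\mathbb R^m\to L^2$ by $Aa=\Pi\langle a,h_L(\cdot)\rangle$.

**Lemma 4.** *Under Condition 1, with $Q$-probability at least $1-2e^{-\sqrt m/\log m}$,*
$$\|A\|_{\rm op}^2\le C/N,\qquad \|A\|_{\rm HS}^2\ge c\,(\log N)^{-3/2},$$
*where $C,c$ do not depend on $C_0$.*

Outside $V$, the output is therefore spread over about $N$ directions. A random last layer is exponentially unlikely to concentrate it on the target.

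Lemma 4 is the main difficulty. At this probability level, entries of $K_L$ can deviate by about $m^{-1/4}$, while we need to control $\|\Pi K_L\Pi\|_{\rm op}$ to accuracy $m^{-1/2}$. We condition on the bad event and split each layer's deviation into a martingale and a drift. The martingale has the typical size $m^{-1/2}$. The drift perturbs the *feature map* by $m^{-1/4}$, and enters the required bound only through its square.

**Remark.** Training enters the proof only through Lemma 2. The exponential mechanism with a Gaussian base measure $Q$ and a loss in $[0,1]$ has $dP/dQ\le e^{n\varepsilon/2}$. Both theorems therefore hold for it, with $\sqrt{n\varepsilon}$ in place of $n\mu$.

### 4.2 Learning at the Fourth-Root Threshold

For $L=1$, we analyze the following *top-$k$ DP-GD* on the squared loss. It takes two full-batch steps with $\sigma_b=\sqrt2/\mu$, starting from $W_1=0$ and $a\sim\mathcal N(0,I)$, with the convention $\sigma'(0)=1$. Before clipping, each per-example gradient is restricted to the $k$ neurons on which it has the largest norm. Noise is added to all neurons.

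The first step updates $W_1$ and resets $a$ to zero through weight decay. The second step updates $a$. For $k=m$, there is no sparsification. Write $\iota=\log(mn)$.

**Theorem 3.** *Let $C\iota\le k\le m$. With suitable clipping thresholds and learning rates, for every $u$, top-$k$ DP-GD satisfies, with probability at least $0.9$,*
$$\mathcal R(\theta;f_u)\le C\Big(\frac dn+\frac{\iota^2kd^2}{n^2\mu^2}+\frac{\iota^2md^3}{n^4\mu^4}\Big).$$

For example, take $n=d^2$ and $\mu=1$. At logarithmic width, DP-GD has error $O(1/d)$. Without noise, this rate holds at every larger width. Yet at width $m\ge d^9$, Theorem 2 gives constant error for every method with a regular optimizer.

The next result extends the exponent $1/4$ to every depth. It uses the freedom in Definition 2, as its vectors $v_{t,i}$ are not loss gradients.

**Theorem 4.** *Let $L\ge1$, $m\ge C$ and $\sqrt m\ge d\log m$. There is a one-step noisy gradient method with the SGD optimizer such that, for every $u$, with probability at least $0.9$,*
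$$\mathcal R(\theta;f_u)\le C\iota d^2\Big(\frac1n+\frac1m+\frac m{n^4\mu^4}\Big).$$

Theorems 2 and 4 immediately give the following.

**Corollary 1.** *Fix $L$ and $B\ge1$. Let $m$ be large, $d=\lceil\log^2m\rceil$ and $\mu\in[1/m,1]$. Among noisy gradient methods with a $B$-regular optimizer, the smallest sample size that gives error at most $\log^{-2}m$ with probability $0.9$ for every $u$ is*
$$n=\tilde\Theta(m^{1/4}/\mu).$$

**Overview of proof technique.** The layerwise schedule follows Ba et al. (2022) and Damian et al. (2022). We write the weights as signal plus sampling error plus injected noise, as in the signal-noise decomposition of Cao et al. (2022) and its private version in Shi et al. (2025). When the signal is concentrated on a few neurons, their incoming and outgoing weights each gain a factor of order $n\mu$ over the noise. The other neurons add up with random signs to order $\sqrt m$. Up to powers of $d$, the signal dominates when $(n\mu)^2\gg\sqrt m$.

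## 5 Conclusion and Future Work

Width alone can make private training fail, and neither Adam nor gradient preprocessing prevents this. The optimal cost in the class we study is the fourth root of the width.

Our results concern squared error and fully connected networks of fixed depth, without biases, trained from random or zero initialization. They do not cover pretrained models, methods that confine the noise to a small subspace, or spectral optimizers such as Muon. Treating spectral optimizers and closing the polynomial gap in $d$ are natural next steps.

# Appendix

## A Preliminary Lemmas

Besides Bernstein's inequality, we use the following standard facts. See Vershynin (2018) for (F1) and (F2).

- **(F1)** An $m\times m'$ matrix with $m'\le m$ and independent $B$-regular entries has operator norm at most $C\sqrt m$ with probability at least $1-2e^{-m}$. For $n\ge d$ independent uniform points on $\mathbb S^{d-1}$, $\|\frac1n\sum_ix_ix_i^\top\|_{\rm op}\le C/d$ with probability at least $0.99$.
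- **(F2)** If $a$ has independent $B$-regular entries and $A$ is a linear map into a Hilbert space, then $\mathbb P(|\|Aa\|-\|A\|_{\rm HS}|>t)\le2\exp(-ct^2/\|A\|_{\rm op}^2)$.
- **(F3)** (Berry–Esseen.) For such $a$, the distribution function of $\langle a,h\rangle/\|h\|$ is uniformly within $C\|h\|_3^3/\|h\|^3$ of the standard normal one.
- **(F4)** We have $\mathbb E_Q(\sqrt{dP/dQ}-1)^2\le \mathrm{KL}(P\|Q)$ and $\mathbb E_PZ\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z$. The latter implies $P(E)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(E))$.
- **(F5)** (Cho and Saul, 2009.) For standard normals $G,G'$ with correlation $\rho$,
$$2\,\mathbb E\,\sigma(G)\sigma(G')=\kappa(\rho):=\tfrac1\pi\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big).$$

The function $\kappa$ is $1$-Lipschitz. Its Taylor coefficients $\kappa_j$ are the squared Hermite coefficients of $\sqrt2\sigma$, and $\kappa_1=1/2$. Since $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$, we have $\kappa_j\ge cj^{-5/2}$ for even $j\ge2$.

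**Proof of Lemma 1.** Under $Q$, different coordinates evolve independently, and identically within a layer. One coordinate of the output has the form $c_0\theta_0-\sum_tc_tU_t$, where $c_t\ge0$ is deterministic and $U_t$ is the update direction. The two terms are independent and symmetric. It suffices to show that the second is sub-Gaussian at the scale of its standard deviation. For SGD it is Gaussian, and for signSGD it is a weighted Rademacher sum, so these cases are immediate.

For Adam, rescale so that the $g_s$ are i.i.d. standard normal, and let $e\ge0$ be the rescaled stabilizer. Then
$$U_t=\frac{\sum_{s\le t}\alpha_{t,s}g_s}{\sqrt{v_t}+e},\qquad v_t=\sum_{s\le t}\omega_{t,s}g_s^2 .$$
The bias-corrected weights satisfy
$$0\le\alpha_{t,s}\le\beta_1^{t-s},\quad \alpha_{s,s}\ge1-\beta_1,\quad \omega_{t,s}\ge(1-\beta_2)\beta_2^{t-s},\quad \sum_s\omega_{t,s}=1 .$$
Thus $\sum_tc_tU_t=\sum_s\operatorname{sign}(g_s)X_s$, where
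$$X_s=\sum_{t\ge s}\frac{c_t\alpha_{t,s}|g_s|}{\sqrt{v_t}+e}$$
depends only on the magnitudes $|g_1|,\dots,|g_T|$. Since $(1+e)|g_s|/(\sqrt{v_t}+e)\le\omega_{t,s}^{-1/2}+|g_s|$, we get
$$X_s\le\frac{\bar X_s(1+|g_s|)}{1+e},\qquad \bar X_s=\frac1{\sqrt{1-\beta_2}}\sum_{t\ge s}c_t\Big(\frac{\beta_1}{\sqrt{\beta_2}}\Big)^{t-s}.$$

Put $\Sigma=\sum_{t\ge1}c_t^2/(1+e)^2$. Young's convolution inequality gives $\sum_s\bar X_s^2\le C_\beta\sum_{t\ge1}c_t^2$, where $C_\beta$ depends only on $\beta_1,\beta_2$. Averaging over the signs first,
$$\mathbb Ee^{\lambda\sum_tc_tU_t}=\mathbb E\prod_s\cosh(\lambda X_s)\le\prod_s\mathbb E\cosh\frac{\lambda\bar X_s(1+|g_s|)}{1+e}\le e^{C_\beta'\lambda^2\Sigma}.$$
The variance equals $\sum_s\mathbb EX_s^2$. Keeping only the term $t=s$ and using Cauchy–Schwarz, it is at least
$$(1-\beta_1)^2\sum_sc_s^2\frac{(\mathbb E|g_s|)^2}{\mathbb E(\sqrt{v_s}+e)^2}\ge\frac2\pi(1-\beta_1)^2\Sigma .\qquad\square$$

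**Proof of Lemma 2.** Condition on the batches and the auxiliary randomness. Given the past, $g_t$ is Gaussian with covariance $\sigma_b^2I$ and a mean of norm at most $|I_t|$. By the chain rule, convexity and data processing,
$$\mathrm{KL}(P\|Q)\le\sum_t\frac{\mathbb E|I_t|^2}{2\sigma_b^2}\le\frac{T(q^2n^2+qn)}{2\sigma_b^2}\le n^2\mu^2 .\qquad\square$$

**Proof of Lemma 3.** The map $(Jf)(z)=d^{-1/2}\|z\|f(z/\|z\|)$ is an isometry into $L^2(\mathcal N(0,I_d))$. The degree-$j$ Hermite component of $Js_w$ is $\pm\sqrt{\kappa_j}\,\xi_j$. Here
$$\xi_j(z)=d^{-1/2}\|w\|\,\mathrm{He}_j(\langle\hat w,z\rangle),\qquad \hat w=w/\|w\|,$$
$\mathrm{He}_j$ is the normalized Hermite polynomial, and $\xi_j=0$ if $w=0$.

Let $P_j$ be the projection onto the space of degree-$j$ components of functions in $JV$. It has rank at most $N$, and
$$\mathbb E\operatorname{dist}(s_w,V)^2\ge\sum_{j\ge p}\kappa_j\big(1-\mathbb E\|P_j\xi_j\|^2\big).$$
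For $j\ge p$ and an independent copy $w'$ of $w$,
$$\big(\mathbb E\|P_j\xi_j\|^2\big)^2\le N\|\mathbb E\,\xi_j\otimes\xi_j\|_{\rm HS}^2\le N\,\mathbb E\Big[\frac{\|w\|^2\|w'\|^2}{d^2}\langle\hat w,\hat w'\rangle^{2p}\Big].$$

Fix $w'$. If $\|w\|^2\ge d/2$, then $d^{-1}\|w\|^2\langle\hat w,\hat w'\rangle^{2p}\le(2/d)^p\langle w,\hat w'\rangle^{2p}$. The right side has expectation at most $(Cp/d)^p$. The event $\|w\|^2<d/2$ has probability at most $2e^{-cd}$, and on it the left side is at most $1/2$. Since $\mathbb E\|w'\|^2=d$, the last display is at most
$$N\big((Cp/d)^p+e^{-cd}\big)\le1/4 .$$
Hence $\mathbb E\operatorname{dist}(s_w,V)^2\ge\frac12\sum_{j\ge p}\kappa_j\ge cp^{-3/2}$. $\square$

**Lemma 5.** *Let $qT\ge1$ and $\delta\le1/32$. If $(g_t)_{t\le T}$ is $(\varepsilon,\delta)$-DP for all per-example gradients of norm at most one, then $\mu^2\le8(\varepsilon+\log32)$.*

**Proof.** Let one sample always have the first basis vector as its gradient, and let all other gradients vanish. Consider $Y=\sum_tg_{t,1}/(\sigma_b\sqrt T)$. Without this sample, $Y$ is standard normal, so $\mathbb P(Y\ge\mu/2)\le e^{-\mu^2/8}$.

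With the sample, $Y$ is shifted by an independent $\mathrm{Bin}(T,q)/(\sigma_b\sqrt T)$. By Paley–Zygmund, this shift is at least $\mu/2$ with probability at least $1/8$. Therefore $1/16\le e^{\varepsilon-\mu^2/8}+\delta$. $\square$

**Lemma 6.** *Let $m\ge C$ and $\sqrt m\ge d\log m$. With $Q$-probability at least $1-e^{-\sqrt m}$, the following event $\mathcal G$ holds: for all $1\le l\le L$ and all $x$,*
$$\tfrac12\le\|h_l(x)\|^2\le2,\qquad\|h_l(x)\|_4^4\le C/m .$$

**Proof.** Fix $x$ and condition on $h=h_{l-1}(x)\ne0$. For the rows $w_r$ of $W_l$, the variables $Z_r=\sqrt2\sigma(\langle w_r,h\rangle)/\|h\|$ are i.i.d. and sub-Gaussian. By symmetry, $\mathbb EZ_r^2=1$. Bernstein's inequality gives $|\frac1m\sum_rZ_r^2-1|\le1/(10L)$ except with probability $2e^{-cm}$.

Let $\Gamma$ be a large constant. We have $\max_rZ_r^2\le\Gamma\sqrt m$ except with probability $2me^{-c\Gamma\sqrt m}$. For $t=c/(\Gamma\sqrt m)$,
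$$\mathbb E\exp\big(tZ_r^4\mathbf 1\{Z_r^2\le\Gamma\sqrt m\}\big)\le1+t\,\mathbb E[Z_r^4e^{cZ_r^2}]\le e^{Ct}.$$
Hence $\sum_rZ_r^4\le(C+\Gamma^2)m$ except with probability $(2m+1)e^{-c\Gamma\sqrt m}$.

Take a union bound over the layers and over a $1/m$-net of the sphere of size at most $(3m)^d\le e^{2\sqrt m}$. On the net, we get $\|h_l\|^2\in[0.9,1.2]$ and $\|h_l\|_4^4\le C/m$. By (F1), all $h_l$ are $C$-Lipschitz in $x$ except with probability $2Le^{-m}$. This extends the bounds to the sphere. $\square$

## B Failure of Wide Private Networks

Throughout this section Condition 1 holds. In particular, $m$ exceeds any required constant.

### B.1 Two Distances Between Kernels

Let $\mathcal K$ be the set of kernels $K(x,x')=\langle\phi(x),\phi(x')\rangle$ with $1/4\le K(x,x)\le4$ for all $x$. Here the *feature map* $\phi$ takes values in a separable Hilbert space. With $\Delta=K-K'$, define
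$$d_{\rm f}(K,K')=\inf_{\phi,\phi'}\big(\mathbb E_x\|\phi(x)-\phi'(x)\|^2\big)^{1/2},$$
$$d_2(K,K')=\big(\mathbb E_{x,x'}\Delta(x,x')^2\big)^{1/2}+\big(\mathbb E_x\Delta(x,x)^2\big)^{1/2}.$$
The infimum is over feature maps of $K$ and $K'$ into a common space, so $d_{\rm f}$ is the Bures distance.

Let $D(K,K')$ be the infimum, over finite chains in $\mathcal K$ from $K$ to $K'$, of the sum of $\min\{d_{\rm f},\sqrt{d_2}\}$ along the chain. Then $D$ satisfies the triangle inequality.

**Lemma 7.** *The map $\Psi$ sends $\mathcal K$ to itself and is $C$-Lipschitz for both $d_2$ and $D$. With respect to $D$, the function $\|\Pi K\Pi\|_{\rm op}^{1/2}$ is $1$-Lipschitz and $(\operatorname{tr}\Pi K\Pi)^{1/2}$ is $N^{1/4}$-Lipschitz.*

**Proof.** By (F5), $\Psi(K)(x,x')=r\,\kappa(K(x,x')/r)$ with $r=\sqrt{K(x,x)K(x',x')}$. Thus $\Psi$ preserves the diagonal. On $\mathcal K$, this expression is Lipschitz in the three entries involved, which proves the claim for $d_2$.

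If $G$ is an isonormal Gaussian process on the feature space, then $\sqrt2\sigma(G(\phi(x)))$ is a feature map of $\Psi(K)$. So $\Psi$ is $\sqrt2$-Lipschitz for $d_{\rm f}$. Applying both bounds along a chain proves the claim for $D$.

Let $T_\phi v=\langle v,\phi(\cdot)\rangle$. The two functions in the lemma equal $\|\Pi T_\phi\|_{\rm op}$ and $\|\Pi T_\phi\|_{\rm HS}$. Since $\|T_\phi-T_{\phi'}\|_{\rm HS}^2=\mathbb E_x\|\phi-\phi'\|^2$, both are $1$-Lipschitz for $d_{\rm f}$. Moreover, $\|\Pi\Delta\Pi\|_{\rm op}\le d_2$, and
$$|\operatorname{tr}\Pi\Delta\Pi|\le|\operatorname{tr}\Delta|+\sqrt N\|\Delta\|_{\rm HS}\le\sqrt N\,d_2 .$$
Now use $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$ and sum along a chain. $\square$

### B.2 Replacing Rows by Gaussians

Let $\nu_l$ be the null law of a row of $W_l$. Given the earlier layers, let $H_l$ be the kernel of the feature map
$$\phi_l(x)=\big[w\mapsto\sqrt2\sigma(\langle w,h_{l-1}(x)\rangle)\big]\in L^2(\nu_l).$$
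Then $H_1=\bar K_1$, and $H_l(x,x)=\|h_{l-1}(x)\|^2$ by symmetry.

**Lemma 8.** *On $\mathcal G$, we have $D(H_l,\Psi(K_{l-1}))\le Cm^{-1/4}$ for $2\le l\le L$.*

**Proof.** Write $h=h_{l-1}$ and $\tau=m^{-1/6}$. Fix a smooth function $\sigma_1$ that equals $\sigma$ outside $[-1,1]$, and let $\sigma_\tau(z)=\tau\sigma_1(z/\tau)$. On $\mathcal G$, we have $\|h\|_3^3\le\|h\|\|h\|_4^2\le C/\sqrt m$. By (F3), for every $x$,
$$\mathbb E_w(\sigma_\tau-\sigma)^2(\langle w,h(x)\rangle)\le C\tau^2(\tau+m^{-1/2})\le Cm^{-1/2}.$$
This also holds for Gaussian $w$. Replacing $\sigma$ by $\sigma_\tau$ therefore moves each of $H_l$ and $\Psi(K_{l-1})$ by at most $Cm^{-1/4}$ in $d_{\rm f}$. Both stay in $\mathcal K$, because the bound is uniform in $x$.

We compare the smoothed kernels by Lindeberg's method, replacing the entries of $w$ by Gaussians one at a time. The first three moments agree. The fourth derivatives of $\sigma_\tau(s)\sigma_\tau(t)$ are at most $C\tau^{-3}(1+|s|+|t|)$, and the partial sums have bounded second moments. By Taylor's theorem, the smoothed kernels differ at $(x,x')$ by at most
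$$C\tau^{-3}\big(\|h(x)\|_4^4+\|h(x')\|_4^4\big)\le Cm^{-1/2}.$$
So $\sqrt{d_2}\le Cm^{-1/4}$ for this pair. Adding the three steps proves the lemma. $\square$

### B.3 Proof of Lemma 4

Let $M=\sqrt m/\log m$. We prove the following claim, with a constant $C_2$ that does not depend on $E$.

*Claim. Every event $E\subset\mathcal G$ on the hidden layers with $Q(E)\ge e^{-M}$ contains an outcome for which $D(K_L,\bar K_L)\le C_2m^{-1/4}$.*

Let $Q'=Q(\cdot\mid E)$, so that $\mathrm{KL}(Q'\|Q)\le M$. Reveal the rows one at a time, layer by layer. Let $\pi_{l,r}$ be the conditional density under $Q'$ of row $r$ of $W_l$, given all earlier rows, with respect to $\nu_l$. Set
$$\pi_l=\frac1m\sum_r\pi_{l,r},\qquad\vartheta_l=\int\pi_l\log\pi_l\,d\nu_l .$$
The chain rule and convexity give $\mathbb E_{Q'}\sum_l\vartheta_l\le M/m$. Let $\tilde H_l$ be the kernel of the feature map $\sqrt{\pi_l}\,\phi_l(x)\in L^2(\nu_l)$.

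**The martingale.** Fix $x,x'$. Then $K_l(x,x')=\sum_rh_{l,r}(x)h_{l,r}(x')$, and $\tilde H_l(x,x')$ is the sum of the conditional expectations of these terms under $Q'$. Martingale differences are orthogonal and $Q'$ is supported on $\mathcal G$, so
$$\mathbb E_{Q'}(K_l-\tilde H_l)(x,x')^2\le\mathbb E_{Q'}\sum_rh_{l,r}(x)^2h_{l,r}(x')^2\le C/m .$$
Hence $\sum_l\big(\sqrt m\,d_2(K_l,\tilde H_l)+m\vartheta_l/M\big)$ has $Q'$-expectation at most $C$. We can therefore fix an outcome in $E$ such that, for all $l$,
$$d_2(K_l,\tilde H_l)\le\frac C{\sqrt m},\qquad\vartheta_l\le\frac C{\sqrt m\log m}.\tag{B.1}$$

**The drift.** Fix $x$ and let $Z=\phi_l(x)^2$, a function of $w$. Since $\|h_{l-1}(x)\|^2\le2$, we have $\int e^{cZ}d\nu_l\le2$. For $t=c^{-1}\log m$, this gives $\int e^{c(Z-t)_+}d\nu_l\le1+2/m$. Using $(\sqrt{\pi_l}-1)^2\le\pi_l+1$ and (F4),
$$\int(\sqrt{\pi_l}-1)^2Z\,d\nu_l\le t\vartheta_l+\int(\pi_l+1)(Z-t)_+\,d\nu_l\le t\vartheta_l+\frac{\vartheta_l+4/m}{c}\le\frac C{\sqrt m}.$$
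This holds for every $x$. Consequently $\tilde H_l\in\mathcal K$ and $d_{\rm f}(\tilde H_l,H_l)\le Cm^{-1/4}$.

**Induction over layers.** Together with (B.1), this yields $D(K_l,H_l)\le Cm^{-1/4}$. For $l=1$, this bounds $D(K_1,\bar K_1)$. For $l\ge2$, Lemmas 7 and 8 give
$$D(K_l,\bar K_l)\le Cm^{-1/4}+C\,D(K_{l-1},\bar K_{l-1}).$$
The claim follows.

**The limiting kernel.** Each $\bar K_l$ has unit diagonal and hence unit trace. By the choice of $V$, $\|\Pi\bar K_L\Pi\|_{\rm op}\le1/N$.

By (F5), $\bar K_{l+1}$ is the sum of the entrywise powers of $\bar K_l$ with coefficients $\kappa_j\ge0$. The Schur product theorem gives $\bar K_{l+1}\succeq\bar K_l/2$. Lemma 3 applies with $p=\lceil\log(8N)\rceil$, because $d\ge C_0\log N$. Therefore
$$\operatorname{tr}\Pi\bar K_L\Pi\ge2^{1-L}\,\mathbb E_{w\sim\nu_1}\operatorname{dist}(s_w,V)^2\ge c(\log N)^{-3/2}.$$

We have $AA^*=\Pi K_L\Pi$. By Lemma 7, any outcome given by the claim satisfies
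$$\|A\|_{\rm op}\le N^{-1/2}+C_2m^{-1/4},\qquad\|A\|_{\rm HS}\ge c(\log N)^{-3/4}-C_2(N/m)^{1/4}.\tag{B.2}$$
Let $E$ be the event that $\mathcal G$ holds and (B.2) fails. The claim forces $Q(E)<e^{-M}$. Since $N\le\sqrt m$ and $m$ is large, (B.2) implies the bounds in the lemma. Adding $Q(\mathcal G^c)\le e^{-\sqrt m}$ completes the proof. $\square$

### B.4 Test Error Analysis

**Proof of Theorem 1.** We may assume $\Pi f^*\ne0$, and we set $\psi=\Pi f^*/\|\Pi f^*\|$. Whenever $Aa\neq0$,
$$\mathcal R(\theta;f^*)\ge\inf_s\|sAa-\Pi f^*\|^2=\|\Pi f^*\|^2\Big(1-\frac{\langle Aa,\psi\rangle^2}{\|Aa\|^2}\Big).$$
Under $Q$, the vector $a$ is independent of $A$. By (F2) and the sub-Gaussian tail of $\langle a,A^*\psi\rangle$, we have
$$\|Aa\|\ge0.5\|A\|_{\rm HS},\qquad|\langle Aa,\psi\rangle|\le0.15\|A\|_{\rm HS},$$
except with conditional probability $4\exp(-c\|A\|_{\rm HS}^2/\|A\|_{\rm op}^2)$.

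Let $F=\{\mathcal R(\theta;f^*)<0.9\|\Pi f^*\|^2\}$. By Lemma 4 and $\sqrt m/\log m\ge N$,
$$Q(F)\le6\exp\big(-cN/\log^{3/2}N\big).$$
Lemma 2 and (F4) now give
$$P(F)\le\frac{n^2\mu^2+\log2}{cN/\log^{3/2}N-\log6}\le0.01$$
when $C_0$ is sufficiently large. $\square$

**Proof of Theorem 2.** For Gaussian $w$, we have $s_w=d^{-1/2}\|w\|f_{\hat w}$, and $\|w\|$ is independent of $\hat w$. Lemma 3 thus gives a unit vector $u$ with $\operatorname{dist}(f_u,V)^2\ge cp^{-3/2}$.

The value $p=\lceil\log(8N)\rceil$ is always admissible. If $n\mu\le d^{\,b}$, then $N=\tilde O(d^{2b})$, and $p=\lceil2b\rceil+1$ is admissible for large $d$. Apply Theorem 1 conditionally on the dataset. $\square$

## C Learning at the Fourth-Root Threshold

The labels are sub-Gaussian with an absolute constant. We can therefore choose $Y=C\sqrt\iota\ge1$ such that $\max_iy_i\le Y$ with probability at least $0.99$, and we work on this event. Each proof uses a fixed number of further probability bounds. Their constants are chosen so that the total failure probability is at most $0.1$.

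### C.1 Proof of Theorem 3

Write $W=W_1$ and set
$$\lambda=\frac{2Y\sqrt d}{n\mu},\qquad \zeta=\sqrt{d/n}+\lambda\sqrt{kd\iota}.$$
Since $\mathcal R\le1$, we may assume that $\zeta$ is below a small constant. In particular, $n\ge d$.

**First step.** The gradient of sample $i$ is a positive multiple of $-y_ia_0x_i^\top$ in $W$, and is zero in $a$. Sparsification selects the set $S$ of the $k$ largest $|a_{0,r}|$. Let $b$ be the restriction of $a_0$ to $S$, normalized to unit length.

With high probability, $\max_ra_{0,r}^2\le C\iota$ and $\sum_{r\in S}a_{0,r}^2\ge k\|a_0\|^2/m\ge k/2$. Then $\sum_rb_r^4\le C\iota/k$. The signs of the $b_r$ are independent of their magnitudes, so Chebyshev's inequality gives $\|\sigma(b)\|^2\ge1/4$.

Choose the clipping threshold so that $v_{1,i}=-y_ibx_i^\top/Y$, and use the learning rate $Y\sqrt{2d}/n$. Then
$$W=b\hat u^\top+\lambda Z,\qquad\hat u=\frac{\sqrt{2d}}n\sum_iy_ix_i,$$
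where $Z$ is a standard Gaussian matrix with rows $Z_r$. We have $\mathbb E\hat u=u$ and $\mathbb E\|\hat u-u\|^2\le2d/n$. By Markov's inequality, Gaussian tails and (F1), we may assume
$$\|\hat u-u\|\le C\sqrt{d/n},\qquad\Big|\frac1n\sum_iy_i^2-1\Big|\le\frac C{\sqrt n},\qquad\Big\|\frac1n\sum_ix_ix_i^\top\Big\|_{\rm op}\le\frac Cd,$$
$$\max_{r,i}|\langle Z_r,x_i\rangle|\le C\sqrt\iota,\qquad\max_r\|Z_r\|\le C\sqrt{d\iota},\qquad\|Z\|_F^2\le Cmd .$$

**Second step.** Now $a=0$. The sparsified gradient is a positive multiple of $-y_it_i$ in $a$, where $t_i$ keeps the $k$ largest entries of $\sigma(Wx_i)$.

The vector $\sigma(b\langle\hat u,x_i\rangle)$ is $k$-sparse, and is within $C\lambda\sqrt\iota$ of $\sigma(Wx_i)$ in every coordinate. On the union of its support with that of $t_i$, the vector $t_i$ is a best $k$-sparse approximation of $\sigma(Wx_i)$. Hence
$$\|t_i-\sigma(b\langle u,x_i\rangle)\|\le|\langle\hat u-u,x_i\rangle|+C\lambda\sqrt{k\iota}.\tag{C.1}$$
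In particular, $\|t_i\|\le2$. Take $v_{2,i}=-y_it_i/(2Y)$ and the learning rate $2Y\sqrt{2d}/n$. Then
$$a=\bar a+2\lambda z,\qquad\bar a=\frac{\sqrt{2d}}n\sum_iy_it_i,$$
where $z$ is standard Gaussian and independent of $W$. We have $\sqrt{2d}\,y_i\sigma(b\langle u,x_i\rangle)=y_i^2\sigma(b)$. Combining this with (C.1) and Cauchy–Schwarz gives $\|\bar a-\sigma(b)\|\le C\zeta$.

**Test error.** We split $\sqrt{2d}\langle a,\sigma(Wx)\rangle$ into three parts.

1. *The entries of $\bar a$ in $S$.* Let $W_S$ be $W$ with the rows outside $S$ set to zero. Then $\|W_S-bu^\top\|_F\le C\zeta$. Since $\mathbb E\|Ux\|^2=\|U\|_F^2/d$ for every matrix $U$, this part is within $C\zeta$ in $L^2$ of
$$\sqrt{2d}\,\big\langle\sigma(b),\sigma(b\langle u,x\rangle)\big\rangle=\|\sigma(b)\|^2f_u(x).$$
2. *The entries of $\bar a$ outside $S$.* Each $t_i$ has at most $k$ nonzero entries there, each at most $C\lambda\sqrt\iota$. So these entries of $\bar a$ have $\ell_1$ norm at most $Ck\lambda\sqrt{d\iota}$. Each corresponding function $\sqrt{2d}\,\sigma(\lambda\langle Z_r,\cdot\rangle)$ has norm $\lambda\|Z_r\|\le C\lambda\sqrt{d\iota}$. This part has norm at most $C\zeta^2$.
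3. *The noise $2\lambda z$.* Given $W$, the expected squared norm of this part is $4\lambda^2\|W\|_F^2\le C\lambda^2+C\lambda^4md$.

We divide by $\|\sigma(b)\|^2\ge1/4$, which does not depend on the data, and apply Markov's inequality to the third part. This gives $\mathcal R\le C(\zeta^2+\lambda^4md)$, which is the stated bound. $\square$

### C.2 Proof of Theorem 4

Freeze $W_1,\dots,W_{L-1}$ at a standard Gaussian initialization, and start $W_L$ and $a$ at zero. Write $h=h_{L-1}$, $K=K_{L-1}$ and $\bar K=\bar K_{L-1}$, with $\bar K_0(x,x')=\langle x,x'\rangle$. By Lemma 6, we may assume that $\|h_l(x)\|^2\in[1/2,2]$ for all $x$ and $l<L$.

Given the earlier layers, $K_l(x,x')$ has mean $\Psi(K_{l-1})(x,x')$ and variance at most $C/m$. Markov's inequality and Lemma 7 give $d_2(K,\bar K)\le C/\sqrt m$.

The kernel $\bar K$ depends only on $\langle x,x'\rangle$. By rotation invariance, $\ell(x)=\sqrt{2d}\langle u,x\rangle$ is an eigenfunction. Since $\bar K\succeq2^{1-L}\bar K_0$ and $\operatorname{tr}\bar K=1$, its eigenvalue satisfies $2^{1-L}/d\le\gamma\le1$.

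Take one full-batch step with $\sigma_b=1/\mu$ and learning rate $\mu$. Let $v_{1,i}$ equal $-y_i(h(x_i)-h(-x_i))/(4Y)$ in the first row of $W_L$, equal $-1/\sqrt2$ in the first entry of $a$, and vanish elsewhere. We clip it to unit norm, which has no effect on the events above. With $R=n\mu$, we obtain
$$W_L=Z+\frac R{4Y}e_1\bar w^\top,\qquad a=z+\frac R{\sqrt2}e_1,\qquad\bar w=\frac1n\sum_iy_i\big(h(x_i)-h(-x_i)\big),$$
where $Z,z$ are independent and standard Gaussian.

Since $f_u(x)-f_u(-x)=\ell(x)$, the expectation of $\langle\bar w,h(\cdot)\rangle$ over the sample is $K\ell$. Also $\mathbb E\|\bar w-\mathbb E\bar w\|^2\le8/n$. By Markov's inequality,
$$\|\langle\bar w,h\rangle-\gamma\ell\|\le C(n^{-1/2}+m^{-1/2}),\qquad\|\langle Z_1,h\rangle\|\le C,\qquad\|\langle z,\sigma(W_Lh)\rangle\|\le C(\sqrt m+R/Y).$$
Now
$$\langle a,\sigma(W_Lh)\rangle=\frac R{\sqrt2}\,\sigma\Big(\frac R{4Y}\langle\bar w,h\rangle+\langle Z_1,h\rangle\Big)+\langle z,\sigma(W_Lh)\rangle .$$
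Divide by $\gamma R^2/(4\sqrt2Y)$ and use $\sigma(\ell)=f_u$. This gives
$$\sqrt{\mathcal R(\theta;f_u)}\le Cd\Big(\frac1{\sqrt n}+\frac1{\sqrt m}+\frac YR+\frac{Y\sqrt m}{R^2}\Big).$$
Squaring and using $2/R^2\le1/m+m/R^4$ proves the theorem. $\square$
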